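# The Critical Search Cost for Ranking Products by Their Reviews

Claude

*Autonomous unpublished manuscript*

We determine when a platform that sorts its products by rating needs to explore. We use the stochastic model of Maglaras, Scarsini, Shin and Vaccari, in which consumers learn from binary reviews and pay a search cost that increases along the list. For a large catalog with equal prices and qualities drawn from the consumers' prior, we find the regret of the greedy ranking and the smallest regret of any policy, both up to constant factors. This gives a necessary and sufficient condition on the search cost for the greedy ranking to be order-optimal. Suppose that a fraction of order $\varepsilon^\beta$ of the products is within $\varepsilon$ of perfect quality, and that position $j$ receives attention $j^{-\gamma}$, with $\gamma>\max\{1,1/\beta\}$. Then the condition is $\gamma<1+1/\beta$, which for the uniform prior is an inverse-square threshold. Above the threshold the greedy ranking loses a polynomial factor. We also give a simple policy that is order-optimal on both sides of the threshold without knowing the search cost, the prior, or the horizon.

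*Key words:* social learning, online reviews, product ranking, search cost, Bayesian regret

## 1. Introduction

### 1.1. Motivation

Sorting by rating maximizes a platform's current revenue when prices are equal, but makes no effort to learn. Some learning happens anyway, because consumers occasionally buy from far down the list. When is this enough?

Maglaras et al. (2023), henceforth MSSV, pose this question in a model that combines reviews, product choice and search costs. They replace the stochastic control problem by a deterministic fluid approximation. There they show that the worst-case regret of the greedy ranking is exponential in the number of products when the search cost grows polynomially, and subexponential when it grows logarithmically. A semi-greedy variant improves the constant.

Their analysis has no lower bound for general policies, so it does not say how much of the greedy regret is avoidable. The fluid model is also unsuited to that question, since its reviews are noiseless and any positive mass of them reveals a product's quality to the platform. We therefore return to the stochastic problem.

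### 1.2. High-level Overview of the Model

A platform ranks $K$ products over a horizon $T$. Consumers choose by a multinomial logit (MNL) rule in which position $j$ carries a search cost $g(j)$. Each buyer reports a like or a dislike, and a product's quality is its probability of a like. Qualities are independent draws from a prior that gives mass of order $\varepsilon^\beta$ to $[1-\varepsilon,1]$. Regret is the expected revenue gap to the best platform that knows the qualities but faces consumers who still have to learn them.

### 1.3. Summary of the Main Results

Let $n$ be the last position with $g(n)\le\log T$, and let $H=\sum_{j\le n}j^{1/\beta}e^{-g(j)}$. Under a growth condition on $g$, our main result (Theorem 4.3) states that in large catalogs

$$
\text{optimal regret}\asymp (TH)^{\beta/(\beta+1)},\qquad \text{greedy regret}\asymp TH\,n^{-1/\beta}.
$$

No logarithmic factors are hidden. For the two families of search costs considered by MSSV, the formulas give Table 1.

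**Table 1. Order of the regret in large catalogs.**

| Search cost $g(j)$ | Optimal policy | Greedy policy |
|---|---|---|
| $\gamma\log j$, $\ \max\{1,1/\beta\}<\gamma<1+1/\beta$ | $T^{1/\gamma}$ | $T^{1/\gamma}$ |
| $\gamma\log j$, $\ \gamma=1+1/\beta$ | $(T\log T)^{\beta/(\beta+1)}$ | $T^{\beta/(\beta+1)}\log T$ |
| $\gamma\log j$, $\ \gamma>1+1/\beta$ | $T^{\beta/(\beta+1)}$ | $T^{1-1/(\beta\gamma)}$ |
| $\gamma(j-1)$, $\ \gamma>0$ | $T^{\beta/(\beta+1)}$ | $T/(\log T)^{1/\beta}$ |

The boundary at which exploration starts to matter thus lies inside the logarithmic family, all of which is on the favorable side of the fluid analysis. The last column also describes the semi-greedy policy with any fixed bonus smaller than the prior's count of dislikes. The middle column is attained by one policy: sort a shortlist by average rating, and add one product to the shortlist after every ten dislikes.

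### 1.4. Related Literature

The model and the greedy and semi-greedy policies are due to MSSV. Zhao (2021) gives an upper confidence bound algorithm for a related ranking model with reviews. Baek et al. (2026) characterize optimal exploration through capacity-constrained assortments when one review reveals quality, and allow noisy reviews for a single entrant. Grant and Leslie (2020) and Chen et al. (2026) study MNL bandits with position effects, where demand is fixed and unknown. To our knowledge, earlier work identifies neither the Bayesian regret of greedy ranking as a function of the search cost nor the threshold above.

With a single visible position, our problem is essentially the Bernoulli bandit with infinitely many arms. Its optimal order $T^{\beta/(\beta+1)}$ is known from Berry et al. (1997) and Bonald and Proutière (2013). Our shortlist policy combines three ideas from that literature. Wang et al. (2008) enlarge the set of arms over time. Chan and Hu (2018) tune exploration by the losses observed so far. Bayati et al. (2020) run the greedy rule on a subsample, and analyze it through arms whose average never becomes low, a device that we also use. Overman and Bayati (2026) extend that analysis to softmax rules.

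In these bandit papers the designer decides how many arms are tried. Under greedy ranking, both the number of products tried and the speed at which each is reviewed depend on the evolving list. Controlling this feedback is our main technical step (Proposition 4.1).

**Notation.** The positive constants $c,C$ may change from line to line. They depend only on the prior, the price, the constants in Assumption 2.2 and, where relevant, the constants in Definition 4.1. We write $a\asymp b$ if $cb\le a\le Cb$, and $v_{(j:m)}$ for the $j$th smallest of $v_1,\dots,v_m$.

**The organization of the paper.** Section 2 gives the model, and Section 3 relates revenue to the number of dislikes. Section 4 states the results. All proofs not given there are in the Appendix.

## 2. Modeling Framework

### 2.1. Discrete Consumers Setting

**Products and reviews.** There are $K$ products with a common price $p>0$. Their qualities $q_k\in[0,1]$ are i.i.d. Each buyer of product $k$ independently reports a dislike with probability $x_k:=1-q_k$, and a like otherwise. Let $\mu:=\mathsf E x_k$.

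**Assumption 2.1.** *There are $\beta,c_0,C_0>0$ such that $c_0\varepsilon^\beta\le\mathsf P(x_k\le\varepsilon)\le C_0\varepsilon^\beta$ for all $\varepsilon\in[0,1]$.*

The prior $q_k\sim\mathrm{Beta}(L_0,D_0)$ used by MSSV satisfies this with $\beta=D_0$. Let $\hat x(s,b)$ be the posterior mean of $x_k$ after $s$ reviews of which $b$ are dislikes. We write $\hat x_k$ for its current value. A product is *tried* once it has been sold.

**Rankings and purchase decisions.** The search cost $g:\mathbb N\to\mathbb R$ is strictly increasing, with $g(1)=0$. Put $w_j:=e^{-g(j)}$. Consumers arrive as a Poisson process of rate one. If product $k$ is in position $z_k$, it sells at rate

$$
d_k=\frac{w_{z_k}e^{1-p-\hat x_k}}{1+V},\qquad V:=\sum_{i=1}^K w_{z_i}e^{1-p-\hat x_i}. \tag{2.1}
$$

**Assumption 2.2.** *There are $A\ge1$ and $\alpha>\max\{1,1/\beta\}$ such that $w_i\le A(j/i)^\alpha w_j$ whenever $j\le i$.*

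Both assumptions are in force throughout. Assumption 2.2 covers every row of Table 1 and places no upper limit on the growth of $g$. It implies that, for constants $\underline d,\bar d>0$,

$$
\sum_{i\ge j}w_i\le Cjw_j,\qquad \underline d\,w_{z_k}\le d_k\le\bar d\,w_{z_k}. \tag{2.2}
$$

### 2.2. The Platform's Ranking Problem

A *policy* $\Pi$ chooses the ranking from the observed history and a private random seed. It may depend on $K$, $T$, $g$ and the prior. With the commission normalized to one, its expected revenue is

$$
R^\Pi:=p\,\mathsf E\int_0^T\frac{V}{1+V}\,dt,
$$

where the expectation includes the draw of the qualities. We assume $T\ge1$.

An *oracle* may also use the true qualities. As in MSSV, consumers draw no inference from the ranking. Let $R^*$ be the supremum of the expected revenue over oracles. The *regret* of $\Pi$ is $\mathfrak R_\Pi:=R^*-R^\Pi$.

## 3. Preliminaries: Revenue Loss and Search Depth

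Let $\bar V:=e^{1-p}\sum_{j\le K}w_j$. No ranking earns at a higher rate than $\bar r:=p\bar V/(1+\bar V)$. Define the *loss* of $\Pi$ as $\mathcal L_\Pi:=T\bar r-R^\Pi$, so that $\mathfrak R_\Pi\le\mathcal L_\Pi$. We first determine losses for all $K$ and $T$, and then show that loss and regret have the same order in large catalogs.

Let $\mathcal D(t)$ be the total number of dislikes reported by time $t$.

**Lemma 3.1.** *For every policy and every oracle,*

$$
\mathcal L_\Pi=\frac{p}{1+\bar V}\,\mathsf E\int_0^T\sum_k d_k\,(e^{\hat x_k}-1)\,dt. \tag{3.1}
$$

*For every policy, $\mathcal L_\Pi\asymp\mathsf E\mathcal D(T)$.*

The *search depth* is $n=n(T):=\max\{j\le K:Tw_j\ge1\}$. Put

$$
H:=\sum_{j\le n}j^{1/\beta}w_j,\qquad M:=(TH)^{\beta/(\beta+1)}.
$$

The $j$th best of $m$ random products has a dislike probability of order $(j/m)^{1/\beta}$. This suggests defining

$$
\Phi(m):=\sum_{j\le K}w_j\min\{1,(j/m)^{1/\beta}\},\qquad \Psi:=\min_{m\in\{0,\dots,K\}}\{m+T\Phi(m)\},
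$$

with $\Phi(0):=\sum_{j\le K}w_j$. Thus $\Phi(m)$ is the order of the loss rate when $m$ products have been sorted correctly and the rest are unknown.

**Lemma 3.2.**

1. *$\Phi(m)$ is nonincreasing and $m^{1/\beta}\Phi(m)$ is nondecreasing. In particular, $\Phi(m)\ge m^{-1/\beta}$ for $m\ge1$.*
2. *$T\sum_{n<j\le K}w_j\le Cn$, $\ M\ge cn$, and $\Phi(n)\asymp n^{-1/\beta}H$.*
3. *$\Psi\ge cM$. If $K\ge M$, then $\Psi\le CM$.*
4. *For each $\delta>0$ there is $C_\delta$ such that $T\Phi(K)\le\delta M$ whenever $K\ge C_\delta M$.*

## 4. The Platform's Ranking Problem: A Stochastic Analysis

### 4.1. Regret Analysis for the Greedy Policy

The greedy policy $\mathsf G$ lists products in increasing order of $\hat x_k$. We analyze it within a larger class.

**Definition 4.1 (Rating rule).** A *rating rule* lists products in increasing order of a score $y(s,b)$, with arbitrary tie-breaking, where for some $c_1,C_1>0$

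$$
c_1\hat x(s,b)\le y(s,b)\le C_1\frac{b+1}{s+1},\qquad y(s,0)<y(0,0)\ \text{ for } s\ge1 .
$$

The greedy policy is a rating rule by Lemma A.1. Under a $\mathrm{Beta}(L_0,D_0)$ prior, the semi-greedy policy of MSSV with bonus $u$ has score $(b+D_0-u)/(s+L_0+D_0)$. It is a rating rule for each fixed $u\in[0,D_0)$.

Let $\sigma_l$ be the time at which the number of tried products reaches $l$. Let $y_{(j)}(t)$ be the score in position $j$ at time $t$.

**Proposition 4.1.** *Under any rating rule, for $1\le m\le K/2$ and $j\le K$,*

$$
\mathsf E\Big[\sup_{t>\sigma_{2m}}y_{(j)}(t)\Big]\le C\min\{1,(j/m)^{1/\beta}\}.
$$

In words, once $2m$ products have been tried, the list is within a constant factor of a perfect sorting of $m$ products. A product whose first $s$ reviews are likes rises to a position of order at most $ms^{-\beta}$. There it sells at least of order $s^{\alpha\beta}$ times as fast as any untried product. Because $\sum_s s^{-\alpha\beta}<\infty$, it has a fair chance of completing its whole climb before the number of tried products doubles.

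**Theorem 4.1.** *For every rating rule $\Pi$, every $K$ and every $T\ge1$,*

$$
\mathcal L_\Pi\asymp T\Phi(n)\asymp TH\,n^{-1/\beta}.
$$

Up to constants, a rating rule therefore sorts the products it tries as well as possible. Its weakness is that it tries only about $n$ of them.

### 4.2. Regret Analysis for the Shortlist Policy

**The shortlist policy.** At time $t$, the policy $\mathsf{SL}$ shortlists the products labeled $1,\dots,\min\{K,\lfloor\mathcal D(t)/10\rfloor\}$. It displays them at the top, in increasing order of their fraction of dislikes. An unreviewed product has fraction zero. The other products follow in any order.

**Theorem 4.2.** *For every $K$ and every $T\ge1$,*

$$
\inf_\Pi\mathcal L_\Pi\asymp\mathcal L_{\mathsf{SL}}\asymp\Psi .
$$

The two terms in $\Psi$ are the cost of trying $m$ products and the cost of settling for them. The shortlist policy balances them by trying new products in proportion to the loss it has already suffered.

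### 4.3. Full Information Benchmarks

The loss could overstate the regret, because even an oracle must wait for consumers to learn. The next result shows that in large catalogs it does so by at most a constant factor. Let $r_\infty$ be the optimal revenue rate when both the platform and the consumers know the qualities.

**Proposition 4.2.** *There are constants $C_*$, $n_0$ and $\kappa>1$ such that the following hold for every policy $\Pi$.*

1. *If $K\ge C_*M$, then $\tfrac12\mathcal L_\Pi\le T\,\mathsf Er_\infty-R^\Pi\le\mathcal L_\Pi$ and $\mathfrak R_\Pi\ge\frac12\mathcal L_\Pi-Cn$.*
2. *If $T\ge2$, $n\ge n_0$ and $K\ge T^\kappa$, then $\mathfrak R_\Pi\ge cn$.*

Part 2 is needed below the threshold, where the oracle's own loss has the same order as that of the best policy. To prove it, we let the oracle simulate $\Pi$ and reuse the good reviews that it collects on the occasions when $\Pi$ tries a bad product.

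### 4.4. The Critical Search Cost

**Theorem 4.3.** *For all sufficiently large $T$ and all $K\ge T^\kappa$,*

$$
\inf_\Pi\mathfrak R_\Pi\asymp\mathfrak R_{\mathsf{SL}}\asymp(TH)^{\beta/(\beta+1)},\qquad \mathfrak R_{\mathsf G}\asymp TH\,n^{-1/\beta}. \tag{4.1}
$$

*The ratio $\mathfrak R_{\mathsf G}/\inf_\Pi\mathfrak R_\Pi$ is bounded over this range if and only if*

$$
\sup_{m\ge1}\chi_m<\infty,\qquad\text{where}\quad \chi_m:=\frac1m\sum_{j=1}^m\Big(\frac jm\Big)^{1/\beta}e^{g(m)-g(j)}. \tag{4.2}
$$

*The same holds with any rating rule in place of $\mathsf G$. If regret is measured against $T\,\mathsf Er_\infty$, then (4.1) holds for all $T\ge1$ and $K\ge C_*M$.*

*Proof.* We have $M\le C\Psi\le CT$, and $n\to\infty$ as $T\to\infty$ with $K\ge T^\kappa$. Both parts of Proposition 4.2 therefore apply for large $T$. They give $\mathcal L_\Pi\le2\mathfrak R_\Pi+Cn\le C\mathfrak R_\Pi$. Now (4.1) follows from Theorems 4.1 and 4.2 and Lemma 3.2(3). The last sentence of the theorem follows in the same way from Proposition 4.2(1).

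By (4.1), the ratio is of order $(TH/n^{1+1/\beta})^{1/(\beta+1)}$. The quantity $TH/n^{1+1/\beta}$ equals $\chi_m$ at $T=e^{g(m)}$. For general large $T$ we have $n\le CM<K$, so $T<e^{g(n+1)}$ and the quantity is at most $2^{1+1/\beta}\chi_{n+1}$. ∎

**Corollary 4.1.** *The regrets in Theorem 4.3 have the orders in Table 1. For $g(j)=\gamma\log j$ with $\gamma>\max\{1,1/\beta\}$, the greedy policy is order-optimal if and only if $\gamma<1+1/\beta$.*

*Proof.* For logarithmic costs, $n\asymp T^{1/\gamma}$. The sum $H$ has order $n^{1+1/\beta-\gamma}$, $\log n$ or $1$, according as $\gamma$ is below, at or above $1+1/\beta$. For linear costs, $n\asymp\log T$ and $H\asymp1$. Here the constants also depend on $\gamma$. ∎

At the threshold itself, the greedy policy misses the optimum by the factor $(\log T)^{1/(\beta+1)}$. The same threshold appears when performance is measured against the number of products.

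**Corollary 4.2.** *If (4.2) holds, then $\mathfrak R_{\mathsf G}=O(K)$ uniformly over $1\le T\le e^{g(K)}$. In general, there is a constant $\delta\in(0,1)$ such that, for $K\ge1/\delta$ and $T=e^{g(\lfloor\delta K\rfloor)}$,*

$$
R^{\mathsf{SL}}-R^{\mathsf G}\ge e^{g(\lfloor\delta K\rfloor)}K^{-1/\beta}-CK .
$$

*Proof.* If $T\le e^{g(K)}$, then $T<e^{g(n+1)}$, and Theorem 4.1 gives $\mathcal L_{\mathsf G}\le Cn\chi_{n+1}$. For the second claim, $n=\lfloor\delta K\rfloor$, so $\mathcal L_{\mathsf G}\ge c\,\delta^{-1/\beta}THK^{-1/\beta}$. By Theorem 4.2 and Lemma 3.2(2),

$$
\mathcal L_{\mathsf{SL}}\le C(K+T\Phi(K))\le C(K+THK^{-1/\beta}).
$$

Take $\delta$ small and use $H\ge1$. ∎

For $\gamma>1+1/\beta$, the gain from exploring is thus at least of order $K^{\gamma-1/\beta}$, which is superlinear. For linear costs it is exponential in $K$. So the exponential regret that MSSV find in a worst-case configuration also occurs on average under a correct prior.

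**Remark 4.1.** With a bonus $u>D_0$, the semi-greedy policy keeps an untried product on top as long as one remains. Its regret in large catalogs is then linear in $T$. We do not treat the boundary case $u=D_0$.

**Remark 4.2.** Theorems 4.1 and 4.2 hold for every $K$, but they determine the regret only when the catalog is large relative to the horizon. We do not determine the regret for fixed $K$ as $T\to\infty$. Like the main results of MSSV, ours assume equal prices.

## Appendix A: Proofs for the Main Theoretical Results

We let the market run beyond $T$ when convenient. We use the following Chernoff bounds for a binomial variable $X$:

- $\mathsf P(X\ge2a)\le e^{-a/3}$ if $a\ge\mathsf EX$;
- $\mathsf P(X\le a/2)\le e^{-a/8}$ if $a\le\mathsf EX$.

Likewise, a sum of $m$ independent unit exponentials is below $m/2$, or above $2m$, with probability at most $e^{-cm}$ in each case.

### A.1. Proofs for Section 3

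*Proof of Lemma 3.1.* By (2.1), $\sum_kd_ke^{\hat x_k}=\bar V/(1+V)$. Hence

$$
\bar r-\frac{pV}{1+V}=\frac{p}{1+\bar V}\cdot\frac{\bar V-V}{1+V}=\frac p{1+\bar V}\sum_kd_k(e^{\hat x_k}-1),
$$

which gives (3.1). On $[0,1]$ we have $x\le e^x-1\le2x$. Under a policy, dislikes arrive at rate $\sum_kd_k\hat x_k$ given the observed history. ∎

*Proof of Lemma 3.2.* The monotonicity claims in Part 1 hold term by term, and $\Phi(1)\ge1$.

For Part 2, if $n<K$ then $Tw_{n+1}<1$, and (2.2) gives the first bound. Next, $n^{-1/\beta}H\ge w_n\sum_{j\le n}(j/n)^{1/\beta}\ge cnw_n$. With $Tw_n\ge1$, this gives $M\ge cn$. With (2.2), it gives $\Phi(n)\asymp n^{-1/\beta}H$.

For Part 3, note that $TH=M^{1+1/\beta}$. If $m\ge n$, then $m+T\Phi(m)\ge m+M(M/m)^{1/\beta}\ge M$. If $m<n$, then $T\Phi(m)\ge T\Phi(n)\ge M(M/n)^{1/\beta}\ge cM$. Conversely, $T\Phi(m)\le M(M/m)^{1/\beta}+Cn$ for all $m\ge1$, and we take $m=\lceil M\rceil$.

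For Part 4, fix $0<a<\min\{1/\beta,\alpha-1\}$. For $n<j\le K$ we have $Tw_j\le A((n+1)/j)^\alpha$ and $(j/K)^{1/\beta}\le(j/K)^a$. Thus

$$
T\Phi(K)\le M(M/K)^{1/\beta}+Cn(n/K)^a,
$$

and the claim follows from $n\le CM$. ∎

### A.2. Two Auxiliary Lemmas

The *type* of a product consists of $x$ and its infinite sequence of potential reviews. Let $b(s)$ be the number of dislikes among the first $s$ reviews, and put

$$
Y:=\sup_{s\ge1}\frac{b(s)}{s} .
$$

By the law of large numbers, $x\le Y\le1$ almost surely. Conditionally on all the types, sales still occur at the rates (2.1).

Under any policy, the types of the untried products are i.i.d. and independent of the history. We may therefore take an i.i.d. sequence of types and give the $i$th type to the $i$th product tried. We call this *numbering by first sale*.

**Lemma A.1.**

1. *A like strictly decreases $\hat x$, and a dislike increases it. Moreover, $\hat x(s,b)\le C(b+1)/(s+1)$.*
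2. *$\mathsf P(Y\le\varepsilon)\ge c\varepsilon^\beta$ for $\varepsilon\in[0,1]$. For i.i.d. types, $\mathsf EY_{(j:m)}\le C(j/m)^{1/\beta}$.*
3. *$\mathsf P\big(\hat x(s,b(s))\le\varepsilon\text{ for some }s\ge0\big)\le C\varepsilon^\beta$ for all $\varepsilon>0$.*

*Proof.* *Part 1.* Let $v$ be the posterior variance, which is positive by Assumption 2.1. A like changes $\hat x$ by $-v/(1-\hat x)$, and a dislike changes it by $v/\hat x$.

For the bound, put $\varepsilon=(b+1)/(s+1)$. We may assume $\varepsilon\le1/2$. Fix $\delta\in(0,1)$ with $C_0\delta^\beta\le c_0/2$. The interval $(\delta\varepsilon,\varepsilon]$ has prior mass at least $c_0\varepsilon^\beta/2$. Since $(s-b)\varepsilon=(b+1)(1-\varepsilon)$, the likelihood $x^b(1-x)^{s-b}$ is at least $(\delta\varepsilon)^be^{-(b+1)}$ on this interval.

On $(2^l\varepsilon,2^{l+1}\varepsilon]$ the likelihood is at most $(2^{l+1}\varepsilon)^be^{-2^{l-1}(b+1)}$. The posterior mass of that interval is therefore at most $C2^{l\beta}a_l^{b+1}$, where $a_l:=2^{l+1}\delta^{-1}e^{1-2^{l-1}}$. Choose $l_0$ such that $a_l\le1$ for $l\ge l_0$. Then

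$$
\hat x(s,b)\le2^{l_0}\varepsilon+C\varepsilon\sum_{l\ge l_0}2^{l(1+\beta)}a_l\le C\varepsilon .
$$

*Part 2.* Given $x$, the averages $b(s)/s$ form a nonnegative reverse martingale with mean $x$. Doob's maximal inequality gives $\mathsf P(Y>\varepsilon\mid x)\le x/\varepsilon$. Hence $\mathsf P(Y\le\varepsilon)\ge\frac12\mathsf P(x\le\varepsilon/2)\ge c\varepsilon^\beta$.

It follows that $Y$ is stochastically dominated by $C\upsilon^{1/\beta}$, with $\upsilon$ uniform on $[0,1]$. For $r=\lceil1/\beta\rceil$,

$$
\mathsf E\upsilon_{(j:m)}^r=\prod_{i=0}^{r-1}\frac{j+i}{m+1+i}\le r!\,(j/m)^r .
$$

Jensen's inequality gives the second claim.

*Part 3.* At the first $s$ with $\hat x(s,b(s))\le\varepsilon$, the posterior probability of $\{x\le2\varepsilon\}$ is at least $1/2$ by Markov's inequality. So the probability that such an $s$ exists is at most $2\mathsf P(x\le2\varepsilon)$. ∎

Let $U$ be the number of products tried by time $T$.

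**Lemma A.2.** *For any policy, let $m=\min\{K,\lceil4\mathsf EU\rceil\}$. Then $\mathsf E\mathcal D(T)\ge c\,(m+T\Phi(m))$.*

*Proof.* Each first review is a dislike with conditional probability $\mu$, so $\mathsf E\mathcal D(T)\ge\mu\,\mathsf EU$. Since $T\ge1$, we have $\mathsf EU\ge c$. Hence $\mathsf E\mathcal D(T)\ge cm$.

Number the products by first sale, and enlarge the history by revealing $x_i$ after product $i$ is tried. Dislikes then arrive at rate $\sum_kd_kv_k$, where $v_k=x_k$ for a tried product and $v_k=\mu$ otherwise. By (2.2) and the rearrangement inequality, this rate is at least $\underline d\sum_jw_jv_{(j:K)}$.

The event $\{U\le m\}$ has probability at least $3/4$. On it, at all times up to $T$, we have $v_{(j:K)}\ge\min\{\mu,x_{(j:m)}\}$ for $j\le m$, and $v_{(j:K)}\ge\mu$ for $j>m$. Markov's inequality gives

$$
\mathsf P(x_{(j:m)}\le\varepsilon)\le C_0m\varepsilon^\beta/j,
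$$

and the right side equals $1/4$ at $\varepsilon=(j/(4C_0m))^{1/\beta}$. Thus $\mathsf Ev_{(j:K)}\ge c\min\{1,(j/m)^{1/\beta}\}$ at all times up to $T$. Sum over $j$ and integrate over time. ∎

### A.3. Proofs for Section 4.1

Number the products by first sale. Fix $\eta\in(0,1)$ with $2C_1\eta<c_1\mu$, so that $2C_1\eta<y(0,0)$. Call a product *persistent* if $Y\le\eta$. This has probability $\theta>0$ by Lemma A.1(2).

Once tried, a persistent product stays above every untried product. Indeed, with no dislikes its score is $y(s,0)<y(0,0)$. With $b\ge1$ dislikes its score is at most $2C_1b/(s+1)\le2C_1\eta<y(0,0)$.

Let $\lambda(t)$ be the total sale rate of the untried products. We construct the sales from independent unit exponentials $\zeta_{0,l}$ and $\zeta_{i,s}$, independent of the types. With $\sigma_0=0$, the first sales are determined by

$$
\int_{\sigma_{l-1}}^{\sigma_l}\lambda(t)\,dt=\zeta_{0,l}.
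$$

For $s\ge1$, product $i$ makes its $(s+1)$th sale when the integral of $d_i$ since its $s$th sale reaches $\zeta_{i,s}$. All other randomness is drawn separately.

*Proof of Proposition 4.1.* Fix an integer $S\ge1$ with $mS^{-\beta}\ge1$.

*Step 1: Three likely events.* Consider the following events.

- $\mathcal A_1$: at least $\theta m/2$ of the products $1,\dots,m$ are persistent.
- $\mathcal A_2$: $\sum_{l=m+1}^{2m}\zeta_{0,l}\ge m/2$.
- $\mathcal A_3$: for each integer $1\le s\le S$, at most $C_2ms^{-\beta}$ of the types $1,\dots,2m$ ever have a score of at most $C_1/s$ along their review sequence.

The first two fail with probability at most $e^{-cm}$ each. By Lemma A.1(3) and $y\ge c_1\hat x$, the count in $\mathcal A_3$ is binomial with mean at most $Cms^{-\beta}$. It is nonincreasing in $s$, so it suffices to control it at powers of two. For a suitable constant $C_2$,

$$
\mathsf P(\mathcal A_3^c)\le\sum_{l\ge0:\,2^l\le S}\exp(-cm2^{-l\beta})\le C\exp(-cmS^{-\beta}).
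$$

*Step 2: Comparison of rates.* Assume that all three events hold, and let $\sigma_m<t<\sigma_{2m}$. Let $f$ be the first position held by an untried product. Then $\theta m/2<f\le2m$, and $\lambda(t)\le Cfw_f$ by (2.2).

Consider a product $i\le m$ with $Y_i\le\eta/S$ that currently has $s$ reviews, where $1\le s<S$. It has no dislikes, because $sY_i<1$. Its score is therefore at most $C_1/s$. It is persistent, so $z_i<f$. Every product above it is tried and has a score of at most $C_1/s$. Hence $z_i\le C_2ms^{-\beta}$ by $\mathcal A_3$. Assumption 2.2 now gives

$$
\lambda(t)\le Cf\,(z_i/f)^\alpha\,w_{z_i}\le C_3\,m\,s^{-\alpha\beta}\,d_i(t). \tag{A.1}
$$

If this product still has fewer than $S$ reviews at time $\sigma_{2m}$, then (A.1) applies throughout $(\sigma_m,\sigma_{2m})$. Integrating it gives

$$
\frac m2\le\int_{\sigma_m}^{\sigma_{2m}}\lambda(t)\,dt\le C_3m\,\Gamma_i,\qquad \Gamma_i:=\sum_{s\ge1}s^{-\alpha\beta}\zeta_{i,s}.
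$$

Consequently, on $\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$, every product $i\le m$ with

$$
Y_i\le\eta/S\quad\text{and}\quad\Gamma_i<1/(2C_3) \tag{A.2}
$$

has at least $S$ reviews by time $\sigma_{2m}$. From then on, its score is at most $C_1(Y_i+1/S)\le2C_1/S$.

*Step 3: Counting these products.* Since $\alpha\beta>1$, we have $\mathsf P(\Gamma_i<1/(2C_3))\ge c$. To see this, make a tail of the series small by Markov's inequality, and note that the finitely many remaining terms are independently small with positive probability.

The events (A.2) are independent across $i$, and $\Gamma_i$ is independent of $Y_i$. By Lemma A.1(2), the number of products satisfying (A.2) is binomial with mean at least $2c_2mS^{-\beta}$, for a constant $c_2\le1$. It is at least $c_2mS^{-\beta}$ except with probability $\exp(-cmS^{-\beta})$.

Put $y_j^*:=\sup_{t>\sigma_{2m}}y_{(j)}(t)$ and $S_j:=(c_2m/j)^{1/\beta}$. A union bound gives

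$$
\mathsf P(y_j^*>2C_1/S)\le C\exp(-cmS^{-\beta})\qquad\text{for all integers }1\le S\le S_j .
$$

All scores are at most $C_1$, which proves the proposition when $S_j<1$. Otherwise let $2^L$ be the largest power of two not exceeding $S_j$. Since $m2^{-L\beta}\ge1$,

$$
\mathsf Ey_j^*\le 2C_12^{-L}+C\sum_{l=1}^L2^{-l}\exp\big(-c2^{(L-l)\beta}\big)\le C2^{-L}\le C(j/m)^{1/\beta}.\qquad∎
$$

*Proof of Theorem 4.1.* By Lemmas 3.1 and 3.2(2), it suffices to show that $\mathsf E\mathcal D(T)\asymp T\Phi(n)$.

*Step 1: Lower bound.* In an infinite i.i.d. sequence of types, the index of the $n$th persistent type has mean $n/\theta$. Once $n$ persistent products have been tried, all untried products lie below position $n$. From then on, $\lambda(t)\le Cn/T$ by Lemma 3.2(2). Conditioning on the types gives $\mathsf EU\le n/\theta+Cn$. Lemmas A.2 and 3.2(1) then give $\mathsf E\mathcal D(T)\ge cT\Phi(n)$.

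*Step 2: The loss rate at a given time.* Fix $t\ge1$. Let $\delta=\min\{1/4,\underline d/8\}$ and $m=\lfloor\delta n(t)\rfloor$, and suppose that $m\ge1$. Before $\sigma_{2m}$, untried products hold at least half of the first $n(t)$ positions. Hence $\lambda\ge\underline d\,n(t)/(2t)\ge4m/t$ during that period, and

$$
\mathsf P(\sigma_{2m}\ge t)\le\mathsf P\Big(\sum_{l\le2m}\zeta_{0,l}\ge4m\Big)\le e^{-cm}. \tag{A.3}
$$

By Proposition 4.1 and Lemma 3.2(1), the expected rate of dislikes at time $t$ is at most

$$
C\sum_jw_j\,\mathsf Ey_{(j)}(t)\le C\Phi(m)+Ce^{-cm}\le C\Phi(n(t)).
$$

The final bound also holds when $m=0$, because then $\Phi(n(t))\ge c$. For the same reason it holds for $t<1$, if we set $n(t)=1$ there.

*Step 3: Integration.* Let $t\le T$. By Assumption 2.2, each positive integer $j\le(t/(AT))^{1/\alpha}n$ satisfies $tw_j\ge1$. Hence $n(t)\ge\frac12(t/(AT))^{1/\alpha}n$, and Lemma 3.2(1) gives

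$$
\Phi(n(t))\le C(T/t)^{1/(\alpha\beta)}\Phi(n).
$$

Since $\alpha\beta>1$, the integral over $[0,T]$ is at most $CT\Phi(n)$. ∎

### A.4. Proofs for Section 4.2

We use the inequality of Kingman (1962). If a random walk starts at zero and has i.i.d. increments with mean $-a<0$ and finite variance $v$, then its supremum has expectation at most $v/(2a)$.

*Proof of Theorem 4.2.* Lemmas 3.1 and A.2 give $\mathcal L_\Pi\ge c\Psi$ for every policy. It remains to bound $\mathsf E\mathcal D(T)$ under $\mathsf{SL}$. Here products keep their original labels.

*Step 1: Overrated products.* Let $\bar x_k(s)=b_k(s)/s$, with $\bar x_k(0)=0$, and define

$$
Z_k:=x_k\cdot\#\{s\ge0:\bar x_k(s)<x_k/2\}.
$$

Given $x_k=x$, the $s$th event in this count has probability at most $e^{-sx/8}$. Since $x/(1-e^{-x/8})\le8+x\le9$,

$$
\mathsf EZ_k\le9,\qquad \mathsf E[Z_k^2\mid x_k=x]\le2x^2\sum_{s\ge0}(s+1)e^{-sx/8}\le162 .
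$$

Let $N\le\mathcal D(T)/10$ be the size of the shortlist at time $T$. Kingman's inequality, applied to the i.i.d. increments $Z_k-9.5$, gives

$$
\mathsf E\sum_{k\le N}Z_k\le9.5\,\mathsf EN+162\le0.95\,\mathsf E\mathcal D(T)+162. \tag{A.4}
$$

*Step 2: A self-bounding inequality.* Fix $m\in\{0,\dots,K\}$. Let $\tau$ be the first time at which $\mathcal D\ge10m$. Given the qualities and the history, dislikes arrive at rate $\sum_kd_kx_k$. Hence

$$
\mathsf E\mathcal D(T)\le10m+\mathsf E\int_{\min\{\tau,T\}}^T\sum_kd_kx_k\,dt .
$$

After $\tau$, the products $1,\dots,m$ are on the shortlist. So the product $k$ in any position $j\le m$ is shortlisted, and its current fraction of dislikes satisfies $\bar x_k\le Y_{(j:m)}$. For this product,

$$
x_k\le2Y_{(j:m)}+x_k\mathbf 1\{\bar x_k<x_k/2\}.
$$

For positions $j>m$ we use $x_k\le1$. By Lemma A.1(2), these positions and the terms $2Y_{(j:m)}$ together contribute at most $CT\Phi(m)$.

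In the remaining terms, integration against $d_k\,dt$ can be replaced, in expectation, by summation over the sales of product $k$. The resulting sum is at most $Z_k\mathbf 1\{k\le N\}$. By (A.4),

$$
\mathsf E\mathcal D(T)\le10m+CT\Phi(m)+0.95\,\mathsf E\mathcal D(T)+162 .
$$

Since $\mathsf E\mathcal D(T)\le T$ is finite, we can rearrange. Minimizing over $m$ and using $\Psi\ge1$ gives $\mathsf E\mathcal D(T)\le C\Psi$. ∎

### A.5. Proofs for Section 4.3

*Proof of Proposition 4.2(1).* By Theorem 4.2 and Lemma 3.2(3), $\mathcal L_\Pi\ge cM$. By Lemma A.1(2) and $x\le Y$,

$$
0\le\bar r-\mathsf Er_\infty\le C\sum_jw_j\,\mathsf Ex_{(j:K)}\le C\Phi(K).
$$

The first claim follows from Lemma 3.2(4).

For the second claim, consider the oracle that always lists products by true quality. By thinning, the number of sales in position $j$ is at most a Poisson variable with mean $\bar dTw_j$ that is independent of the types. By Lemma A.1(1), $\mathsf E[\hat x(s,b(s))\mid x]\le C(x+1/(s+1))$. Summing over sales in (3.1) and using Jensen's inequality gives

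$$
T\bar r-R^*\le CT\Phi(K)+C\sum_{j\le K}\log(1+Tw_j).
$$

The terms with $j>n$ sum to at most $Cn$. Since $\sum_{j\le n}\log(n/j)\le n$, concavity of the logarithm gives

$$
\sum_{j\le n}\log(1+Tw_j)\le\frac n\beta+\sum_{j\le n}\log\big(1+Tw_j(j/n)^{1/\beta}\big)\le\frac n\beta+n\log\big(1+(M/n)^{1+1/\beta}\big)\le C\sqrt{nM}.
$$

Now $\sqrt{nM}\le\delta M+n/\delta$. Choose $\delta$ small, and then $C_*$ large by Lemma 3.2(4). This gives $T\bar r-R^*\le\frac12\mathcal L_\Pi+Cn$, which is the claim. ∎

*Proof of Proposition 4.2(2).* We first beat $\Pi$ in a *perfect market*, where every review is a like but consumers update as before. We then show that an oracle can almost reproduce this market.

*Step 1: Simulating $\Pi$.* The platform in the perfect market privately simulates $\Pi$ on $K$ fictitious products with i.i.d. types. It pairs real and simulated products so that each real product has at least as many likes as its partner. It displays each real product where $\Pi$ displays the partner. By Lemma A.1(1), $\hat x^{\rm real}\le\hat x^{\rm sim}$ in every pair.

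A real consumer who buys nothing is *passed* to the simulation as a non-buyer. A buyer is passed with probability $\exp(\hat x^{\rm real}-\hat x^{\rm sim})$, as a buyer of the partner, and then leaves a fictitious review in the simulation. Otherwise her purchase is *extra*, and the simulation does not advance. These rules preserve the condition on likes. If $\Pi$ uses arrival times, the $i$th simulated consumer is given the arrival time of the $i$th real consumer.

Conditionally on being passed, a consumer chooses the outside option and the simulated products with probabilities proportional to $1$ and $w_{z_k}e^{1-p-\hat x_k^{\rm sim}}$. The simulation is therefore an exact run of $\Pi$. Passed sales also occur at rates that obey (2.2).

Let $X$ be the number of extra sales by time $T$. Append $X$ further consumers to the simulation, so that it has as many consumers as the real market. Its expected revenue is then $R^\Pi$. Real sales exceed simulated sales by the number of appended consumers who buy nothing. Each does so with conditional probability at least $1/(1+\bar V)$. The expected revenue $R^{\rm perf}$ in the perfect market thus satisfies

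$$
R^{\rm perf}-R^\Pi\ge c\,\mathsf EX. \tag{A.5}
$$

*Step 2: Reusing likes.* Call a real product a *spare* if it has a like and its partner has none. Before each arrival, the platform reassigns partners among the simulated products with no likes, giving the spares to the highest ranked of them. This also preserves the condition on likes.

At a spare, $\hat x^{\rm sim}-\hat x^{\rm real}\ge\hat x(0,0)-\hat x(1,0)>0$. Let $Q(t)$ count the passed sales at spares by time $t$. Then $\mathsf EX\ge c\,\mathsf EQ(T)$. At all times,

$$
\#\{\text{spares}\}+Q\ \ge\ \#\{\text{simulated products whose first review was a dislike}\}. \tag{A.6}
$$

Indeed, such a first review either creates a spare, or occurs at an existing spare, which then survives while $Q$ increases. A spare disappears only at a sale counted by $Q$.

Let $m=\lfloor\delta n\rfloor$, with $\delta$ as in (A.3). Let $\sigma_l$ now denote the real time of the $l$th simulated first sale. The argument for (A.3) gives $\mathsf P(\sigma_{2m}\ge T)\le e^{-cm}$. Except with probability $e^{-cm}$, at least $\mu m/2$ of the first $m$ simulated products tried begin with a dislike. Condition on this event, which is determined by time $\sigma_m$.

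While $\sigma_m<t<\sigma_{2m}$ and $Q<\mu m/4$, inequality (A.6) provides at least $h:=\lceil\mu m/4\rceil$ spares. Let $f$ be the position of the $h$th highest spare. Above it are only other spares and the partners of simulated products with a like. Hence $f\le h+2m\le3m$. Every untried simulated product that is not paired with a spare lies below position $f$. Therefore:

- passed sales at spares occur at rate at least $\underline d\,hw_f$;
- simulated first sales elsewhere occur at rate at most $Cfw_f$.

So each sale of one of these two kinds is of the first kind with conditional probability at least a constant $c_3$. At least $m$ such sales occur in $(\sigma_m,\sigma_{2m}]$, because every simulated first sale is one of them. Comparison with a binomial variable gives $Q(\sigma_{2m})\ge m\min\{\mu/4,c_3/2\}$, except with probability $e^{-cm}$.

For large $n$ we conclude that $\mathsf EQ(T)\ge cn$. By (A.5), $R^{\rm perf}-R^\Pi\ge cn$.

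*Step 3: Returning to the true market.* An oracle runs the same procedure in the true market until the first real dislike, and acts arbitrarily afterwards. The procedure treats unsold real products as interchangeable, so the oracle can fill their positions in decreasing order of true quality. Until the first dislike, the true and perfect markets can be coupled to coincide.

Let $J\le K/2$ be a positive integer. If at most $J$ consumers arrive and nobody buys below position $J$, then every product sold during the procedure is among the $2J$ best. The probability of a dislike by time $T$ is therefore at most

$$
\frac TJ+CT\sum_{j>J}w_j+J\,\mathsf Ex_{(2J:K)}\le\frac TJ+CTJ^{1-\alpha}+CJ(J/K)^{1/\beta}.
$$

Take $J=\lceil T^{3/\min\{1,\alpha-1\}}\rceil$. For a large enough constant $\kappa$, the conditions $T\ge2$ and $K\ge T^\kappa$ ensure that $J\le K/2$ and that this probability is at most $CT^{-2}$.

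The number of consumers has second moment at most $2T^2$. By the Cauchy–Schwarz inequality, $R^*\ge R^{\rm perf}-C$. Hence $\mathfrak R_\Pi\ge cn-C$, which is at least $cn/2$ once $n\ge n_0$ for a large enough $n_0$. ∎
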